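# Universal Solvability for Unit Disc Robots in Polygons with Holes is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study universal solvability for robots that have a physical size. Given a polygon with holes and a number $p$, the question is whether every configuration of $p$ labelled unit discs can be moved to every other one without collisions. The corresponding question for robots on a graph can be answered in polynomial time.

We prove that the question for discs is PSPACE-complete when $p$ is given in unary. Hardness also holds for unlabelled robots. It holds even in networks of aisles that are exactly one robot wide, whose lengths are arbitrarily close to multiples of the robot diameter and whose turns are arbitrarily close to right angles.

We derive two consequences for such networks. It is PSPACE-hard to approximate, within a factor exponential in the input size, the number of robots up to which a workspace stays universally solvable. Moreover, a workspace of polynomial size can be universally solvable and still require motions of exponential length.

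## 1 Introduction

Motion planning problems usually specify one start and one target configuration. The designer of a workspace needs a stronger guarantee, because the tasks are unknown when the walls are built. Dhar, Hota, Kolay, Nyati and Prasad [7] call a graph *universally solvable* for $p$ robots if any two configurations are reachable from each other. They show that this property can be decided in polynomial time.

Their motivating example is a warehouse, whose aisles they represent by a graph. A physical robot, however, has a width and can stop anywhere in an aisle. Two robots may block each other at a junction, and whether one of them can back away may depend on robots far from that junction. It is therefore natural to ask whether universal solvability can still be certified efficiently when the robots are discs. In topological terms, we ask whether the configuration space of $p$ hard discs in a given polygon is connected.

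The known hardness of motion planning does not answer this question. Those reductions concern two prescribed configurations, and they work by confining robots to gadgets. A workspace in which a labelled robot cannot leave its gadget is trivially not universally solvable. One could thus hope that the requirement that every robot can go everywhere excludes the difficult instances. We show that it does not.

### 1.1 Related Work

Wilson [19] and Kornhauser, Miller and Spirakis [15] determine which rearrangements of pebbles on a graph are possible. Yu and Rus [20] add rotations along cycles and give a linear-time feasibility test. Dhar et al. [7] reduce universal solvability to $p-1$ such tests, and they bound the number of edges needed to make a graph universally solvable.

For geometric robots, Hopcroft, Schwartz and Sharir [13] prove that reachability is PSPACE-hard for rectangles. Hearn and Demaine [11] introduce constraint logic, which Solovey and Halperin [17] apply to unlabelled unit squares and Brocken et al. [4] apply to discs of two sizes. The closest result to ours is due to Abrahamsen et al. [1], who prove that reachability is PSPACE-hard for unit discs in a polygon with holes. Zhang, Kamiyama and Yoshiwatari [21] prove PSPACE-completeness for discs that move along a given embedded graph. All of these results are about a given pair of configurations.

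Adler et al. [2], Banyassady et al. [3], and Farhana, Filtser and Goldshtein [9] guarantee reachability when the start and target positions are sufficiently separated from each other or from the walls. Diaconis, Lebeau and Michel [8] prove that the space of hard discs in a box is connected at very low density. Kahle [14] and Höllmer et al. [12] study sparse jammed configurations and their effect on sampling algorithms.

Gopalan, Kolaitis, Maneva and Papadimitriou [10] prove that connectivity of the solution space of a Boolean formula is PSPACE-complete. We are not aware of an earlier hardness result for the connectivity of the configuration space of congruent discs.

### 1.2 Our Contributions

We prove that universal solvability for unit discs in a polygon with holes is PSPACE-complete, with $p$ in unary (Theorem 21). The lower bound holds for labelled and for unlabelled robots, in single-lane aisle networks that are almost rectilinear. The same reduction gives exponential inapproximability of the admissible number of robots (Corollary 22) and an unconditional exponential lower bound on the length of motions (Corollary 23).

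Our workspace consists of a *machine*, a *depot*, and a *door* between them. The robots in the machine simulate a computation, and they can leave only when it accepts. Once they have left, the depot can permute them freely.

The main difficulty is that the reduction must work from *every* configuration. Gadgets may lack robots, and robots may stand at arbitrary real positions. We deal with missing robots in Section 3, by constructing a constraint logic machine that still works after any set of its constraints is deleted. We deal with arbitrary positions in Section 4, by constructing aisles in which every train of discs can be drawn to a discrete set of stations. Section 5 shows that a plain T-junction serves as a logic gate, and Section 6 assembles the reduction.

The AND/OR framework and the three-vertex latch in Section 3 come from Hearn and Demaine [11]. The clocked machine follows an idea of Gopalan et al. [10], and our crossover resembles that of Lichtenstein [16].

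## 2 Preliminaries

**Motion Planning.** A *workspace* $W$ is a closed polygon with holes whose vertices are rational. A robot is an open disc of radius $1$, which we identify with its centre. The *free space* $F$ is the set of centres of robots contained in $W$. A *configuration* is a map $S:\{1,\dots,p\}\to F$ whose values are pairwise at distance at least $2$. A *motion* is a continuous path of configurations. Its *length* is the sum of the distances travelled by the robots. Every motion can be reversed, and it remains valid when robots are deleted.

**Aisle Networks.** Our hard workspaces have the following form.

**Definition 1.** An *aisle network* is a connected plane straight-line graph $\Gamma$ with rational vertices and rational edge lengths. Edges have length at least $20$, and disjoint edges are at distance at least $10$. Every vertex is one of the following:

- a *dead end*;
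- a *bend*, where two edges meet at an angle between $80^\circ$ and $90^\circ$;
- a *T-junction*, with two collinear *side arms* and a perpendicular *stem*.

Its workspace is obtained by thickening each edge to a strip of width $2$, with mitred corners at the bends and a closing wall at distance $1$ beyond each dead end.

The free space consists of $\Gamma$ and a *fillet* in each angle of at most $90^\circ$. The fillet is the region between the two edges and the unit circle tangent to both.

**Observation 2.** When deciding reachability, we may assume that the robots in the fillets of bends stay on $\Gamma$.

*Proof.* The fillet of a bend has diameter less than $2$, so it contains at most one robot. Slide that robot parallel to the bisector of the angle, towards the outer wall, until it meets $\Gamma$. Every other robot nearby lies on one of the two edges, beyond the point of tangency. Hence no relevant distance decreases. The resulting projection is continuous, so it maps motions to motions. ∎

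Consider a bend whose angle has cosine $\kappa\in[0,\frac1{10}]$. Two points on different edges, at distances $a$ and $b$ from the bend, have squared distance
$$q(a,b)=a^2+b^2-2\kappa ab=(a-\kappa b)^2+(1-\kappa^2)b^2 .$$

**Observation 3.**

- (a) A robot at distance $a\ge3\kappa$ from the bend can move away from it without hitting a robot on the other edge.
- (b) A point at distance at least $2+\kappa/2$ from the bend is at distance at least $2$ from the whole other edge.
- (c) Two robots near the bend that are not consecutive along the path do not touch.

*Proof.* For (a), $q$ increases with $a$ if $b\le3$, and $q>4$ if $b>3$. For (b), use $(1-\kappa^2)(2+\kappa/2)^2\ge4$. For (c), $a+b\ge4$ implies $q\ge8(1-\kappa)>4$. ∎

### 2.1 Problem Definition

> **Universal Solvability for Disc Robots (USolD)**
>
> **Input:** A workspace $W$ and an integer $p$ in unary.
>
> **Question:** Are any two configurations of $p$ robots in $W$ joined by a motion?

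In the *unlabelled* version, configurations that differ by a permutation of the robots are identified. For the upper bound we use the following known result.

**Proposition 4** (Canny [6]; see also Bürgisser and Cucker [5]). The number of connected components of a semialgebraic set, given by a quantifier-free formula with rational coefficients, can be computed in polynomial space.

The configuration space has such a description of polynomial size, so USolD is in PSPACE.

## 3 Constraint Logic with Missing Constraints

**Definition 5.** A *constraint graph* is a connected plane multigraph with one vertex of degree one, the *door*, which lies on the outer face. Every other vertex has degree three and is of type AND or OR. At each AND vertex, one incident edge is *heavy* and the other two are *light*. An edge may have different weights at its two ends.

An orientation *satisfies* an OR vertex if some edge points to it. It satisfies an AND vertex if its heavy edge, or both of its light edges, point to it. For a set $X$ of *exempt* vertices, an orientation is *$X$-legal* if it satisfies all AND and OR vertices outside $X$. It is *legal* if it is $\emptyset$-legal. A *move* reverses one edge and preserves $X$-legality. The door is *open* if its edge points to it.

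Exempt vertices will model junctions from which a robot is missing.

We reduce from the following problem. Let a map $f:\{0,1\}^m\to\{0,1\}^m$ and a set $A$ of fixed points of $f$ be given by circuits. Let $\operatorname{depth}(\xi)$ be the least $j$ with $f^j(\xi)\in A$, or $\infty$ if there is none. We call $(f,A)$ *convergent* if every string has finite depth.

**Lemma 6.** Deciding convergence is PSPACE-hard.

*Proof.* Fix a deterministic polynomial-space machine and an input. A string encodes a configuration of the machine and a counter whose range exceeds the running time. Let $A$ consist of the strings with an accepting configuration, and let $f$ fix them.

On every other string, $f$ performs one step and increments the counter, idling if the machine has halted. If the string is malformed or the counter is full, $f$ instead returns the initial configuration with counter $0$. If the input is accepted, every orbit reaches $A$. Otherwise the orbit of the initial string does not. ∎

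A *crossover* consists of a cycle of eight AND vertices, alternately called *sides* and *corners*, and two adjacent OR vertices inside the cycle. The cycle edges are light. Each OR vertex is joined to two consecutive corners by their heavy edges. The heavy edges of the four sides leave the gadget and are its *ports*.

**Lemma 7.**

- (a) In a legal orientation, at least one of any two opposite ports points into the crossover.
- (b) Suppose that two neighbouring ports point in. For any $X$, moves on internal edges lead to an orientation that satisfies all ten vertices, whichever way the other two ports point.

*Proof.* (a) The edge between the OR vertices satisfies only one of them, so the heavy edge of some corner points away from that corner. Both of its light edges then point to it. Hence the two sides next to it are satisfied by their ports.

(b) The two sides with inward ports turn their light edges outwards. The corner between them can then turn its heavy edge outwards. The two OR vertices, one after the other, turn their remaining edges outwards, which satisfies the other three corners. Finally, those corners turn their light edges towards the other two sides. ∎

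**Lemma 8.** Given $(f,A)$, one can construct in polynomial time a constraint graph $G$ with the following properties.

- (a) If $(f,A)$ is convergent, then for every $X$ the door can be opened from every $X$-legal orientation.
- (b) For every string $\xi$ there is a legal orientation, with the door closed, from which opening the door with $X=\emptyset$ takes at least $\operatorname{depth}(\xi)$ moves. In particular, it is impossible if the depth is infinite.

*Proof.* **A system of bits.** Take two registers $\xi,\zeta\in\{0,1\}^m$ and a switch bit. The switch declares one register *active*. The bits of the other register may be flipped freely, and the switch may be flipped when $\zeta=f(\xi)$ or $\xi=f(\zeta)$.

Thus bit $i$ may be flipped under a condition $C_i$ that does not involve bit $i$. Let $C_0$ be the condition that the active string is in $A$. A flip changes the depth of the active string by at most one, and we can always replace the active string by its image under $f$.

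**Construction.** Compute all the conditions from the literals of the bits by a circuit without negations, drawn from left to right. Adding tautologies to $C_0$ ensures that every literal feeds into it. A wire is *lit* if it is oriented from left to right. We use four components:

- an OR gate is an OR vertex;
- an AND gate is an AND vertex with heavy output;
- a fan-out is an AND vertex with heavy input;
- a crossing is a crossover.

In a legal orientation, a lit output requires the corresponding inputs to be lit: one input for an OR gate, both for an AND gate, and the matching input for a fan-out or crossing. Conversely, an output can be lit once these inputs are lit. For crossings, both facts follow from Lemma 7.

Each bit is stored in a *cell* with an OR vertex $O$ and AND vertices $A_0,A_1,B_0,B_1$. The edges $OA_0$ and $OA_1$ are heavy at $A_0$ and $A_1$. The edges $A_0A_1$, $A_0B_0$, $A_1B_1$ and $B_0B_1$ are light at both ends. The heavy edge of $B_v$ is the wire of the literal "the bit equals $v$". The third edge at $O$ is the output wire of the condition of this bit, which we call the *key*. The key is lit when it points to $O$.

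Bending the circuit into an annulus joins the keys to their cells without further crossings. The outermost output is $C_0$, and it ends at the door.

A cell is *at rest with value $v$* if its key and literal wires are unlit and
$$O\to A_v\to A_{1-v}\to O,\qquad B_0\to A_0,\qquad B_1\to A_1,\qquad B_{1-v}\to B_v .$$
All five vertices are then satisfied.

**Proof of (a).** Start from any $X$-legal orientation with the door closed. We first bring all cells to rest, in three steps.

1. Consider a cell with a lit key, and let $B_0B_1$ point to $B_v$. The vertex $B_{1-v}$ is exempt or is satisfied by its heavy edge, so we can set $B_{1-v}\to A_{1-v}$. Next set $O\to A_0$ and $O\to A_1$, then $A_v\to A_{1-v}$, and then $A_{1-v}\to O$. Now the key can be unlit.
2. All outputs of the circuit are now unlit. Unlight its wires from right to left. A gate or fan-out with unlit outputs is satisfied by them, and for a crossing we use Lemma 7(b).
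3. In each cell, set $B_0\to A_0$ and $B_1\to A_1$. Define $v$ afresh by $A_v\to A_{1-v}$. Set $A_{1-v}\to O$, then $O\to A_v$, and then $B_{1-v}\to B_v$.

The orientation is now legal, including at the exempt vertices.

A cell at rest with value $v$ can light its true literal, after setting $A_v\to B_v$. Suppose that $C_i$ holds. Light the true literals of the other cells, and then the wires leading to the key of cell $i$. In cell $i$, reverse $OA_{1-v}$, $A_0A_1$, $OA_v$ and $B_0B_1$, in this order. Then undo the lighting. This flips bit $i$ and leaves all cells at rest.

By convergence we reach an assignment satisfying $C_0$. Lighting that output opens the door.

**Proof of (b).** Start with all cells at rest, all wires unlit, and active string $\xi$. Consider any legal orientation. If literal $v$ of a cell is lit, then $B_{1-v}\to B_v$ and $O\to A_v\to B_v$. In particular, at most one literal of the cell is lit. Define the *value* of the cell to be $v$ if literal $v$ is lit. If neither literal is lit, define it to be the $v$ with $A_v\to A_{1-v}$.

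Suppose that the key is unlit. Then $A_{1-v}\to O$ for some $v$. This forces $A_v\to A_{1-v}$ and prevents literal $1-v$ from being lit, so the value is $v$.

A move that changes the value reverses $A_0A_1$ or a literal wire of the cell. It leaves the three edges at $O$ unchanged, so the key must be lit. A lit output implies that its condition holds for the current values. Hence the values follow the rules of the system of bits, and the door opens only when $C_0$ holds. ∎

## 4 Accumulating Robots at Stations

In this section, we construct the aisles that will represent the edges of $G$. Fix an even integer $k\ge1000$, and put
$$t=\frac4{k^2+1},\qquad \alpha=kt,\qquad\text{so that}\qquad(2-t)^2+\alpha^2=4 .$$
Note that $\alpha\le0.004$ and $\alpha^2\le4t$.

### 4.1 Right-Angled Bends

**Definition 9.** An axis-parallel path is *regular* if every horizontal edge between two bends has length $-t$ modulo $2$, and every vertical edge between two bends has length $\alpha$ modulo $2$.

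A point of a horizontal edge is a *station* if its distance from a bend of that edge is $0$ or $-t$ modulo $2$. A point of a vertical edge is a station if this distance is $0$ or $\alpha$ modulo $2$.

The conditions on the lengths make both ends of an edge define the same stations. We identify the points of a path with their arc length and list the stations as $\dots<z_j<z_{j+1}<\cdots$. To avoid boundary cases, we continue this sequence along straight prolongations of the first and last edges. The gaps between stations are alternately *short* (of length $t$ or $\alpha$) and *long*.

Let $\nu(s)$ be the first point after $s$ at Euclidean distance $2$ from $s$. Along an edge, $\nu$ is a translation. It sends a point at distance $a\le2$ before a bend to the point at distance $\sqrt{4-a^2}$ after the bend. Thus $\nu$ is an increasing homeomorphism, and our choice of $t$ and $\alpha$ gives $\nu(z_j)=z_{j+2}$.

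**Lemma 10.** For every $\delta>0$ there is a $K$ such that the following holds on every regular path. If $z_j+\delta\le s\le z_{j+1}$ and at least $K$ bends lie between $s$ and $\nu^i(s)$, then
$$z_{j+2i+1}-\delta\le\nu^i(s)\le z_{j+2i+1}.$$
The same holds for the reversed path.

*Proof.* Rescale every gap to $[0,1]$. The map $\nu$ from $[z_j,z_{j+1}]$ to $[z_{j+2},z_{j+3}]$ is then the identity, unless it crosses a bend. In that case it is one of four increasing, strictly concave functions that fix $0$ and $1$.

The minimum $\varphi$ of these functions is continuous and increasing, and it satisfies $\varphi(\theta)>\theta$ on $(0,1)$. Hence $\varphi^K(\delta/2)\ge1-\delta/2$ for large $K$. ∎

### 4.2 Lanes

By Lemma 10, a long train of touching robots is nearly aligned with the stations at one of its ends. We need this at both ends, and slightly acute bends will provide it.

Let $\kappa\in(0,t)$ be a small rational such that $\sqrt{1-\kappa^2}$ is rational. For $0\le a<2$, let $g(a)$ be the positive root of $q(a,\cdot)=4$. Put
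$$a_1=2-t+\kappa/2,\qquad\beta=g(a_1),$$
and choose a rational $\gamma\in(\beta+\kappa/2,\beta+\kappa)$. As $\kappa\to0$, both $\beta$ and $\gamma$ tend to $\alpha$. We may therefore assume that $4\kappa<\beta<1$.

**Definition 11.** Take a regular path that contains seven consecutive edges with directions east, north, east, north, west, south, west. Assume that the second and the sixth have the same length $2r+\alpha$, and that there are at least $K$ bends before these seven edges and $K$ bends after them.

A *lane* is obtained by turning the first three and the last three of these edges into *detents*, as follows.

- Give the middle edge of the triple the length $2r+\gamma$, and tilt it so that both of its angles are acute with cosine $\kappa$.
- Lengthen each outer edge by $\kappa/2$. Its stations keep their distance from its other end, except that the station at the old bend moves to the new bend.
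- The stations of the middle edge are its two ends and the points at distance $\beta+2i$ from either end, for $0\le i<r$.

The two detents cause opposite displacements, so the ends of the path stay in place. The number of stations does not change. The two stations nearest to an acute bend are at distances $a_1$ and $2+\kappa/2$ on the outer edge. On the middle edge they are at distances $\beta$ and $2+\gamma-\beta$.

**Lemma 12.** Put $\varepsilon=\kappa^2/3$. If $\kappa$ is sufficiently small and $K$ is then sufficiently large, both depending only on $k$, then every lane has *thresholds* $w_j\in(z_{j-1},z_j)$ with the following properties.

- (a) Points $s\le z_j$ and $s'\ge z_{j+2}$ of the lane are at distance at least $2$.
- (b) Two points of $[w_j,w_{j+2}]$ are at distance less than $2$, unless they are its endpoints.
- (c) On the first edge, $w_{j+1}\le z_j+\varepsilon$. On the last edge, $w_j\ge z_j-\varepsilon$.
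- (d) No threshold is within $3\kappa$ of an acute bend.

*Proof.* Property (a) is clear along an edge and at a right-angled bend. At an acute bend, either one of the two points is covered by Observation 3(b), or their distances from the bend satisfy $a\ge a_1$ and $b\ge\beta$. The function $q$ is convex and has positive partial derivatives at $(a_1,\beta)$. Hence $q(a,b)\ge q(a_1,\beta)=4$.

Define $\nu$ on the lane by the formula for right angles, also at the acute bends. Choose the midpoints of two consecutive gaps on the first of the seven edges as thresholds, and extend in both directions by $w_{j+2}=\nu(w_j)$. An acute angle only shortens distances, so (b) holds.

For $\kappa=0$, the thresholds lie strictly inside their gaps. Their offsets from the stations change only at bends, and they depend continuously on $\kappa$ and $\gamma$. So there is a $\delta_0>0$ such that, for all small $\kappa$,
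$$z_{j-1}+\delta_0\le w_j\le z_j-\delta_0$$
on all seven edges. Fix such a $\kappa<\delta_0/3$. This gives (d). Outside the seven edges, $\nu$ maps stations to stations, so the two sequences remain interlaced.

Finally, choose a positive $\delta\le\min(\varepsilon,\delta_0)$ such that
$$\gamma-\kappa<g(a)<\gamma\qquad\text{for all }a\in[a_1,a_1+\delta].\tag{1}$$
This is possible because $\gamma-\kappa<\beta<\gamma$. Take the $K$ that Lemma 10 gives for this $\delta$. Applying that lemma in both directions yields (c). ∎

From now on, $\kappa$, $\varepsilon$, $\delta$ and $K$ are these constants. The next two lemmas consider only the robots on one lane.

**Lemma 13 (Rounding).** The robots on a lane can be moved so that each robot in $[w_j,w_{j+1})$ travels monotonically to $z_j$. The indices of the resulting stations differ pairwise by at least $2$.

*Proof.* The claim about indices follows from Lemma 12(b).

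First move the robots that must go forwards, starting with the foremost. When such a robot moves to $z_j$, all robots ahead of it are at or beyond $z_{j+2}$, so Lemma 12(a) applies to them. The robot moves away from those behind it. This is safe by Observation 3(a), since Lemma 12(d) shows that $[w_j,z_j]$ contains no point within $3\kappa$ after an acute bend.

Then move the remaining robots backwards, starting with the hindmost. The argument is symmetric. ∎

Rounding may move the first robot a long way towards the end of the lane, where a junction could obstruct it. The following lemma prevents this.

**Lemma 14 (Tightening).** Let $s_1<\dots<s_n$ be the robots on a lane $[0,L]$. They can be moved within the interval
$$I=[\min(s_1,5),\ \max(s_n,L-5)]$$
so that afterwards both of the following hold:

- $s_1\ge5$, or $s_1\in[z_j,z_j+\varepsilon]$ for some $j$;
- $s_n\le L-5$, or $s_n\in[z_j-\varepsilon,z_j]$ for some $j$.

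*Proof.* The configurations reachable within $I$ form a component of a compact semialgebraic set, and so they form a compact set. Choose one that maximises $s_1$. Suppose that $s_1<5$ and $z_j+\varepsilon<s_1<z_{j+1}$ for some $j$.

Let $s^*$ be the iterate of $s_1$ under $\nu$ whose distance $a$ before the first acute bend lies in $(0,2]$. By Lemma 10, $s^*$ is at most $\delta$ before a station of the original regular path. Hence
$$a\in[\kappa/2,\kappa/2+\delta]\subset(0,\kappa)\qquad\text{or}\qquad a\in[a_1,a_1+\delta].$$
In the second case, a train of touching robots continues on the middle edge at distances $g(a),g(a)+2,\dots,g(a)+2r$ from the bend. By (1), the last of these points is at a distance in $(0,\kappa)$ before the next acute bend.

Now follow the train of touching robots that starts with the first robot. Stop when the train ends, or when it reaches a robot at a distance in $(0,\kappa)$ before an acute bend. We have just seen that this happens within the first detent at the latest.

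The last robot reached can advance slightly. This is clear if it does not touch the robot ahead. Otherwise it is at a distance $a'<\kappa$ before an acute bend, and the robot ahead is at a distance $b\ge2-a'>1$ after that bend. Since $a'<\kappa b$, decreasing $a'$ increases $q(a',b)$.

The other robots of the train now advance slightly, from front to back. Each advance strictly increases the distance to the robot behind. At the acute bend this holds because $g(a)>3\kappa$. Thus $s_1$ increases, which is a contradiction.

Shrink $I$ according to the new positions, and repeat the argument from the other end. By maximality, the first robot either stays where it is or remains at or beyond $5$. ∎

## 5 T-Junctions as Logic Gates

Place a T-junction at the origin, with its stem pointing upwards. Its two fillets are bounded by the unit circles around $(\pm1,1)$. The *zone* of the junction is the union of these fillets without the three tips $(\pm1,0)$ and $(0,1)$. It lies in the triangle $|x|+y\le1$, $y\ge0$. Therefore it contains at most one robot, which we call the *core* robot.

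Each arm has a *near* and a *far* station, at the following distances from the origin.

| Arm | Near | Far |
|---|---|---|
| stem | $2$ | $2+\alpha$ |
| side arm | $h$ | $h+t$ |

We take $h=2-t$ at an AND junction and $h=2-t/2$ at an OR junction.

A *state* chooses near or far on each arm. We write $(a_0,b_0,c_0)$ for the chosen distances on the stem, the left arm and the right arm. A state of an OR junction is *legal* if some arm is far. A state of an AND junction is legal if the stem is far or both side arms are far. In both cases:

- an illegal state has $a_0=2$ and $b_0+c_0\le4-t$;
- a legal state with $a_0=2$ has $b_0+c_0\ge4$.

For $a,b,c\ge1$, let $R(a,b,c)$ be the set of points of the zone at distance at least $2$ from each of $(0,a)$, $(-b,0)$ and $(c,0)$. This set grows with each of its arguments.

**Lemma 15.** Fix a state, and let $a,b,c\ge1$ exceed $a_0,b_0,c_0$ by at most $2\varepsilon$ each.

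- (a) Every point of $R(a,b,c)$ has $|x|+y\le8\alpha$. The set is empty if the state is illegal.
- (b) If the state is legal, $R(a_0,b_0,c_0)$ contains a point with $x=(c_0-b_0)/2$.
- (c) If also $a\ge a_0$, $b\ge b_0$ and $c\ge c_0$, then $R(a,b,c)$ is path-connected or empty.

*Proof.* (a) Let $(x,y)\in R(a,b,c)$, say with $x\ge0$, and put $D=2+2\alpha$. Then
$$(D-x)^2+y^2\ge4\qquad\text{and}\qquad x^2+(D-y)^2\ge4 .$$
Adding these and using $x^2+y^2\le x+y$ gives $(D-1)(x+y)\le D^2-4$. Hence $x+y\le8\alpha$.

Suppose that the state is illegal. One of the two side points is at horizontal distance at most $2-t/2+2\varepsilon$ from $(x,y)$. As $\varepsilon<t/100$, this gives $y^2\ge1.9t$, and so $y>0.6\alpha$. On the other hand, the point on the stem gives
$$y\le2+2\varepsilon-\sqrt{4-x^2}\le2\varepsilon+x^2/3<0.1\alpha,$$
which is a contradiction.

(b) Take $y=0$ if the stem is near, and $y=\alpha$ if it is far. In the second case, use $(b_0+c_0)/2\ge2-t$.

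(c) Put $x^*=(c-b)/2$. From any point of $R(a,b,c)$, move diagonally downwards and towards the line $x=x^*$, until $x=x^*$ or $y=0$. By (a), this takes place close to the origin and inside the zone. It increases the distance from the stem point and from the nearer side point.

If $y=0$ is reached first, continue horizontally to $x=x^*$. This is safe because $a\ge2$. On the line $x=x^*$, the distances from the side points increase with $y$, while the distance from the stem point decreases. Hence this line meets $R(a,b,c)$ in an interval. ∎

Call an arm *clear* if no robot on it, other than the core robot, is closer to the origin than the near distance plus $2$.

**Lemma 16.** Suppose that all robots on the arms, other than the core robot, are at or beyond the near stations.

- (a) A core robot with $x\ge0$ can move to the near station of the right arm if that arm is clear. It can move to the near station of the stem if the stem is clear. The mirror statement holds for $x\le0$.
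- (b) If there is no core robot and two arms are clear, a robot can pass from the near station of one to the near station of the other.

*Proof.* Every point of the right fillet arc is at distance at least $\sqrt{(3-t)^2+1}-1>2$ from the robots on the left arm.

For (a), reach the right arm by moving horizontally to the right until the arc is met, and then following the arc down. The distance from the robots on the stem increases throughout. Reach the stem by moving vertically up to the arc, and then following the arc up. The distance from the robots on the right arm increases throughout. In both cases, the straight part moves away from the robots on the left arm.

For (b), use a fillet arc between a side arm and the stem. Between the two side arms use the horizontal axis, which is at distance at least $2$ from the robots on the stem. ∎

## 6 Hardness of Universal Solvability for Discs

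### 6.1 Constructing the Workspace

Let $G$ be the graph of Lemma 8, and let $M$ be a positive integer.

**The drawing.** Take an orthogonal grid drawing of $G$ of polynomial size that preserves its embedding [18]. Extend the door edge through the outer face so that it ends horizontally, above the rest of the drawing.

After scaling by a large even constant, we can make the following local changes while keeping all coordinates even. Every vertex of degree three becomes a T-junction with an upward stem, and at an AND vertex the stem is the heavy edge. Every edge of $G$ receives the bends required by Definition 11, as well as a long horizontal and a long vertical stretch.

**The lengths.** Besides the residues of Definition 9, we prescribe the following lengths modulo $2$: $h$ for a side arm, $\alpha$ for a stem, and $0$ for the edge at the door. Then the stations of each path include the near and far stations of Section 5. At the door, they include a near station at distance $2$ and a far station at distance $2+t$.

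All these residues lie in the cyclic group $(t/2)\mathbb Z/2\mathbb Z$, which has odd order $k^2+1$. Both $2t$ and $2\alpha$ generate this group. A rectangular bump in a horizontal stretch changes the signed sum of the horizontal residues by $\pm2t$ and leaves the vertical sum unchanged. A bump in a vertical stretch similarly changes only the vertical sum, by $\pm2\alpha$. So a bounded number of bumps makes both sums zero.

We can now realise all residues by shifting each bend by less than $2$ in each coordinate, with the ends of the path fixed. If necessary, we move one horizontal edge by $2$ to give the two middle edges in Definition 11 equal lengths. Then we insert the detents.

Every edge of $G$ is now a lane. Number its stations $z_0,\dots,z_{2n-1}$, from the near station at one end to the near station at the other. Their number is even because the first and the last gap are short. The lane is *full* if it contains $n$ robots. Here and below, the robots *of* a lane are those at distance at least $1$ from both of its ends.

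**The door and the depot.** At the door vertex, attach an upward *exit edge* that forms an acute bend of cosine $\kappa$ with the lane. The points within distance less than $1$ of this bend form the *door zone*. It holds at most one robot, the *door robot*.

The exit edge is the stem of one more T-junction, whose side arms have dead ends. All three of these edges have length $4M+40$. Their part beyond the door zone, with the fillets of their junction, is the *depot*. Everything else is the *machine*.

Let $N$ be the number of robots in the machine when all lanes are full and every junction zone and the door zone are occupied. The machine does not depend on $M$, and $N$ is polynomially bounded.

### 6.2 Convergent Instances

**Definition 17.** A configuration is *aligned* if the following hold.

- The robots of every lane stand on stations whose indices differ pairwise by at least $2$.
- Every core robot in the machine lies in $R(a_0,b_0,c_0)$ for the state of its junction. In this state, an arm is near if its near station is occupied, and far otherwise.
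- The door robot, if there is one, is at the door vertex.
- The robots in the depot are stacked at the dead ends.

**Lemma 18.** Every configuration of at most $M$ robots can be moved to an aligned one.

*Proof.* On each edge of the depot, move the robots outside the junction zone towards the midpoint of that edge. They end at distance at least $20$ from both of its ends. The junction of the depot can now be crossed freely, so we can stack all robots of the depot at the dead ends.

Apply Lemma 14 to each lane in turn. This causes no collision outside the lane. Indeed, a robot of the lane never comes closer to an end vertex than the end robot originally was, except at distances of at least $5$. Afterwards, each arm is either clear, or its first robot is at most $\varepsilon$ beyond its near or far station.

Consider a core robot, say with $x\ge0$. If the right arm or the stem is clear, move the robot into that lane by Lemma 16(a). Otherwise, if the left arm is clear, imagine a robot at its far station. This is possible because $h+t\ge2$ and $x\ge0$. There is now a state for which Lemma 15(c) applies to the three end robots. By Lemma 15(a) this state is legal, so we can move the core robot into $R(a_0,b_0,c_0)$.

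The robot nearest to the door on the door lane is at a distance $a\ge2$ from the door vertex. A door robot that is before the vertex moves to the vertex. Suppose it is at distance $b$ after the vertex. It leaves for the depot if $b\ge\kappa a$ or if the last edge of the lane has no robot, and it returns to the vertex otherwise. None of these motions decreases the distance between the two robots.

Finally, apply Lemma 13 to each lane. An end robot that was at most $\varepsilon$ beyond a station stays at or beyond that station. One that was at distance at least $5$ leaves its arm clear. Hence there is no collision with a core robot or the door robot, and the result is aligned. ∎

**Lemma 19.** If $(f,A)$ is convergent, the workspace is universally solvable for every $p\le M$.

*Proof.* By Lemma 18, we may start from an aligned configuration. We first record the available motions.

By Lemma 12(a), a robot can slide to a neighbouring station of its lane if the indices continue to differ by at least $2$. A slide into a near station is possible if the junction has no core robot. It is also possible if the new state is legal, since Lemma 15 lets us move the core robot beforehand. The door robot never obstructs a slide.

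A core robot can enter any clear arm. To see this, first move it to the point given by Lemma 15(b), which is on the required side of the stem, and then apply Lemma 16(a).

**Emptying the door zone.** Suppose that there is a door robot. We make every lane full, using imaginary robots that will be deleted later.

Consider a lane that is not full, and number its stations starting from an end at a junction. Slide its robots to stations among $z_2,z_4,\dots,z_{2n-2}$. This can be done with each robot moving monotonically, so no robot enters a near station. Fill the rest of these stations with imaginary robots. Move the core robot of the junction to $z_0$, or put an imaginary robot there if the junction has no core robot.

Let $X$ be the set of junctions that now have no core robot. In a full lane, at most one end is far. If neither is, slide robots away from one end so that it becomes far. Direct each edge of $G$ towards its far end. This orientation is $X$-legal by Lemma 15(a).

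Every move of the constraint graph can be carried out by sliding the robots of one lane by one station each. By Lemma 8(a), we can make the door end far. The end robot is then at distance $2+t>2+\kappa/2$ from the door vertex. By Observation 3(b), the door robot can leave for the depot. Delete the imaginary robots; the configuration remains aligned.

**Emptying the machine.** The door zone is now empty. Choose a robot of the machine that is closest to the door along the network, counting a core robot as standing at its junction. Its shortest route to the door contains no other robot.

If it is a core robot, it enters the empty lane on this route. It moves along lanes by Lemma 12(a), and it crosses junctions by Lemma 16(b). It passes the door by Observation 3(b). Stack it in the depot, and repeat until the machine is empty.

**Sorting.** The three edges of the depot now act as three stacks, each of capacity at least $M$. With three stacks, the robots can be put on one stack in any prescribed order. Hence every configuration reaches the same final configuration. ∎

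### 6.3 Trapped Configurations

**Lemma 20.** Let $N\le p\le M$. For every string $\xi$ there is a configuration $S_\xi$ of $p$ robots with the following property. A motion from $S_\xi$ that empties the machine exists only if $\operatorname{depth}(\xi)$ is finite, and its length is then at least $\varepsilon\cdot\operatorname{depth}(\xi)$.

*Proof.* Take the orientation of Lemma 8(b). Fill every lane so that the end to which its edge points is far. Place the core robots by Lemma 15(b), place the door robot at the door vertex, and stack the other robots in the depot. This is $S_\xi$.

Define the *retraction* of an end of a full lane as the distance of its end robot from the end vertex, minus the near distance. The end is *open* if its retraction is at least $2\varepsilon$.

Let $s_1<\dots<s_n$ be arbitrary positions of the robots of a full lane. Lemma 12(b) and (c) give
$$s_1\ge z_j+\varepsilon\ \Longrightarrow\ s_n\ge z_{j+2n-1}-\varepsilon\qquad(j=0,1),$$
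and the symmetric statement for the other end. For $j=1$ the conclusion is impossible, because $z_{2n}$ is within $\alpha$ of the end vertex. We obtain two facts.

1. An end robot is less than $\varepsilon$ beyond its far station.
2. If one end has retraction more than $\varepsilon$, the other has retraction at most $\varepsilon$.

**No robot changes its region.** Let $P$ be the point of the exit edge at distance $2\kappa$ from the door vertex. Call a configuration *packed* if all lanes are full, all junction zones of the machine are occupied, and there is a door robot before $P$. We claim that a motion from $S_\xi$ stays packed as long as the retraction at the door is at most $2\varepsilon$.

In a packed configuration, fact 1 and Lemma 15(a) put every core robot within $8\alpha$ of its junction. The end robots there are then at distance at least $2-8\alpha$ from the junction. So no robot is close to the boundary between a junction zone and a lane.

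At the door, the end robot of the lane is at a distance $a\le2+2\varepsilon$ from the vertex. Hence the door robot is at most $2\varepsilon$ before the vertex, and $a\ge2-2\kappa$. Moreover, since $\varepsilon=\kappa^2/3$,
$$q(a,2\kappa)\le q(2+2\varepsilon,2\kappa)=4+8\varepsilon+4\varepsilon^2-4\kappa^2-8\kappa^2\varepsilon<4 .$$
So no robot can approach $P$ from either side. The claim follows by continuity.

**Extracting moves.** A motion that empties the machine must therefore open the door end at some first time $\tau$, and it is packed on $[0,\tau]$. At each of these times, Lemma 15(a) shows that the open ends form a legal state at every junction.

By fact 2 and uniform continuity, we can cut $[0,\tau]$ into finitely many closed intervals so that, in each interval, at most one end of each lane is ever open. For each interval, direct every edge towards this end. If there is no such end, keep the previous direction.

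These orientations are legal, and the first is the one we started from. Two consecutive orientations agree on the edges that have an open end at their common time, and those edges already satisfy all vertices. So we can pass from one orientation to the next by moves. The last orientation opens the door.

By Lemma 8(b), $\operatorname{depth}(\xi)$ is finite, and at least that many moves are used. For each reversal of an edge, the retraction of its previously open end drops from at least $2\varepsilon$ to at most $\varepsilon$. Thus each move accounts for a separate distance of at least $\varepsilon$ travelled by an end robot. ∎

### 6.4 The Main Theorem and Its Consequences

**Theorem 21.** USolD, with $p$ in unary, is PSPACE-complete. For every fixed $\eta>0$, both the labelled and the unlabelled version are PSPACE-hard on aisle networks in which every edge length is within $\eta$ of an even integer and every bend is within $\eta$ of a right angle.

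*Proof.* Membership follows from Proposition 4. For hardness, reduce from the problem of Lemma 6, and take $p=M=N$. The construction takes polynomial time.

If $(f,A)$ is convergent, the workspace is universally solvable by Lemma 19. Otherwise some string $\xi$ has infinite depth. By Lemma 20, $S_\xi$ cannot reach any configuration with all robots in the depot, even if labels are ignored.

All edge lengths are within $2\alpha$ of even integers, and all bends have cosine less than $t$. It therefore suffices to choose the constant $k$ large enough. ∎

The theorem extends to unit balls in every fixed dimension $d>2$, by using the workspace $W\times[-1,1]^{d-2}$.

Define the *fleet limit* of $W$ as the largest $p$ such that $p$ robots fit in $W$ and $W$ is universally solvable for every number of robots up to $p$.

**Corollary 22.** There is a constant $c>0$ such that it is PSPACE-hard to approximate the fleet limit of an aisle network within a factor $2^{cn}$. Here $n$ is the size of the input, with coordinates written in binary.

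*Proof.* By Lemmas 19 and 20, for $M\ge N$ the fleet limit is at least $M$ if $(f,A)$ is convergent, and less than $N$ otherwise. Only a bounded number of vertices depend on $M$. Choose $\log_2M$ to be a polynomial in the size of $(f,A)$ that exceeds both $N$ and the description size of the machine. Then $n=O(\log M)$ and $M/N\ge\sqrt M$. ∎

**Corollary 23.** For every $m$, there is an aisle network that is universally solvable for some number $p$ of robots, but in which two configurations are joined only by motions of length $\Omega(2^m)$. Both $p$ and the total length of the aisles are polynomial in $m$.

*Proof.* Let $f$ increment an $m$-bit counter, except that it fixes the all-ones string, and let $A$ consist of that string. This pair is convergent, and the all-zeros string has depth $2^m-1$. Apply Lemmas 19 and 20 with $p=M=N$. ∎

## 7 Conclusion

Universal solvability can be decided in polynomial time on graphs, but it is PSPACE-complete for unit discs in polygons with holes. The hardness appears already in the single-lane warehouses that motivate the graph model. It carries over to any geometric version of the augmentation problems of [7] that admits a zero budget, since that case is the problem studied here.

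Our construction uses holes, aisles that are exactly one robot wide, and small deviations from right angles and from even lengths. We do not know the complexity for simple polygons, for aisles with a fixed positive clearance, or for exactly rectilinear networks whose aisle lengths are multiples of the robot diameter.
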